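# A Sharp Convergence Criterion for Deep $V$-Learning: Clock Weights, Inexact Models, and Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when deep $V$-learning converges under realizability alone. The algorithm acts greedily on its own trajectories, replays a FIFO buffer, bootstraps from possibly stale targets, and takes semi-gradient steps on parameters shared by all $H$ horizon levels. The network is linear in its trained parameters or wide enough to be nearly so.

The answer is given by a tridiagonal matrix, built from the replay weights of the levels and the $\chi^2$-divergences between the transition laws of different actions. If this matrix is positive definite, the average policy loss over $T$ episodes is $O(T^{-1/4})$ on every realizable instance, which is the optimal dimension-free rate. No resets, Bellman closure or action gap are needed. If the matrix has a negative eigenvalue, a realizable one-parameter instance with an exact model traps the algorithm at a suboptimal policy. Uniform replay fails the test at long undiscounted horizons, and exponential clock weights always pass it.

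For discretized diffusions, the number of episodes needed without target lag is independent of $H$. The error from scoring actions with a point model is $O(1/H)$, even if the model ignores the noise and has the wrong uncontrolled drift. In general-sum differential games with quadratic control costs, independent learners with such models approach Nash equilibrium at the same rate in $T$.

## 1 Introduction

Deep $V$-learning trains one scalar network on the transitions that the agent executes, and it acts by scoring each action with a one-step model. CADRL and SARL use it to navigate among other moving agents [2, 3].

Kolomeytsev [1] bounds its policy loss by six residuals and proves consistency for an idealized variant. That variant has simulator resets, fresh samples, an empirical risk minimizer, Bellman closure, a separate network for each level, and exact scores. For the algorithm with FIFO replay and stochastic gradient steps, the conclusion of [1] is conditional: it converges if its residuals decay and its replay laws give uniform coverage. The bounds also retain a floor when the model is inexact, as it is in navigation.

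The same paper optimizes how samples are divided among horizon levels. There, this choice changes the coefficients of the bound. We show that once the levels share parameters, it decides whether the algorithm converges.

Let $w_h$ be the replay weight of the $h$th step of an episode. Let $\kappa_h^2$ bound the $\chi^2$-divergence between the successor laws of two actions at that step. The *clock matrix* $J$ is the symmetric tridiagonal matrix with

$$
z^\top Jz=\sum_{h=1}^{H}w_hz_h^2-\gamma\sum_{h=1}^{H-1}w_h\sqrt{1+\kappa_h^2}\;z_hz_{h+1}. \tag{1}
$$

The algorithm converges on all realizable instances if $\lambda_{\min}(J)>0$, and it fails on one if $\lambda_{\min}(J)<0$. For uniform replay and constant $\kappa$, the dividing line is

$$
\gamma\sqrt{1+\kappa^2}\,\cos\frac{\pi}{H+1}=1. \tag{2}
$$

### 1.1 Algorithms and analysis

We write $\mathsf A_{\rm run}$ for Algorithm 1 and $\mathsf A_{\rm game}$ for several copies of it acting in one environment. Each statement is tagged with its object, and $\mathsf G$ marks statements that involve no algorithm.

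The proof pairs the expected update with the parameter error. Because the labels come from executed transitions, this pairing contains a favorable term: the conditional variance of the value error at the successor. The cost of a wrong greedy action is at most $\kappa_h$ times the square root of the same variance. The matrix $J$ records whether the first effect outweighs the second.

**Main results.**

- **(C1)** *Convergence of the replay algorithm.* We prove a nonasymptotic policy-loss bound for $\mathsf A_{\rm run}$. The class has to approximate only $V^\star$, and the model matters only through differences between actions (Theorem 3.4).
- **(C2)** *Sharpness.* The clock condition is necessary, apart from the singular boundary (Theorem 4.2). The exponent $1/4$ cannot be improved by any learner (Proposition 4.4).
- **(C3)** *Inexact point models.* For diffusions, the model floor vanishes as the control frequency grows (Theorem 5.1). Uniform replay can fail there however weak the control is (Proposition 5.2).
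- **(C4)** *Several agents.* Independent learners reach an approximate Nash equilibrium of a general-sum game, with no potential, monotonicity or short-time condition (Theorem 5.3).

Section 6.2 compares these results with earlier work.

## 2 Model and algorithm

Levels $h=1,\dots,H$ count elapsed steps, whereas [1] counts remaining steps. We take $H\ge2$ and $0<\gamma\le1$. The state space is standard Borel, and the action set $\mathcal A$ is finite except in Section 5.2.

An episode starts at $X_1\sim\mu$. Action $A_h$ produces a reward $r_h\in[-1,1]$ and a successor $X_{h+1}$ through a Markov kernel with successor marginal $P_h(\cdot\mid x,a)$. All value functions vanish at level $H+1$. Put

$$
Q_{V,h}(x,a)=\mathbb E[r_h+\gamma V_{h+1}(X_{h+1})\mid x,a],\qquad (\mathcal TV)_h=\max_aQ_{V,h}(\cdot,a),
$$

and $\operatorname{Loss}(\pi)=\int(V_1^\star-V_1^\pi)\,d\mu$.

The agent has an implemented score $\widehat Q_V$ and a fixed tie rule. Its network $V^\theta$ has parameters in $\Theta=\{\theta\in\mathbb R^d:|\theta|\le R\}$, where $R\ge1$ and the origin is the initialization.

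> **Algorithm 1** (Deep $V$-learning with clock weights, $\mathsf A_{\rm run}$).
>
> **Input:** weights $w\in(0,1]^H$ with sum $W$, buffer size $N$, lag $\tau\ge0$, minibatch size $b\ge H$, step size $\alpha$.
>
> Set $\theta_k=0$ for $k\le1$, and play episodes $2-N,\dots,0$ greedily with this parameter. For $k=1,2,\dots$:
>
> 1. Play episode $k$ with the policy $\pi_k$ that is greedy for $\widehat Q_{V^{\theta_k}}$. Keep episodes $k-N+1,\dots,k$.
> 2. Draw $b$ records $(h,x,r,x')$ independently. The episode is uniform on the buffer, and level $h$ has probability $w_h/W$.
> 3. Label each record by $y=r+\gamma V_{h+1}^{\theta_{k'}}(x')$, where $k-\tau\le k'\le k$ may depend on the record.
> 4. Set $\hat g_k=\frac Wb\sum\big(y-V_h^{\theta_k}(x)\big)\nabla_\theta V_h^{\theta_k}(x)$ and $\theta_{k+1}=\Pi_\Theta(\theta_k+\alpha\hat g_k)$.

This is the observed-successor template of [1], with one update per episode and with projection in place of clipping. Ordinary replay is $w\equiv1$. A target network copied every $P$ updates has $\tau\le P$. Labels computed once at storage time have $\tau\le N+P$.

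### 2.1 Influence, networks, and residuals

**Definition 2.1** (Influence $[\mathsf G]$). The model has influence $\kappa_1,\dots,\kappa_{H-1}>0$ if

$$
\chi^2\big(P_h(\cdot\mid x,a)\,\big\|\,P_h(\cdot\mid x,a')\big)\le\kappa_h^2\qquad\text{for all }h<H,\ x,\ a,\ a'.
$$

Put $\kappa_H=0$ and $K=\sum_h\kappa_h^2$.

Writing $P_a$ for the successor law of action $a$, Cauchy–Schwarz gives, for bounded $f$,

$$
|P_af-P_{a'}f|\le\kappa_h\sqrt{\operatorname{Var}_{P_{a'}}f}. \tag{3}
$$

**Remark 2.2** (Exploration $[\mathsf G]$). Every finite-action model has finite influence under $\epsilon$-greedy play. Regard the random replacement of the chosen action as part of the environment. The new kernels $P_a^\epsilon=(1-\epsilon)P_a+\epsilon|\mathcal A|^{-1}\sum_{a''}P_{a''}$ satisfy $P_a^\epsilon\le(|\mathcal A|/\epsilon)P_{a'}^\epsilon$, so $1+\kappa_h^2=|\mathcal A|/\epsilon$ is admissible. The results then apply with $V^\star$ the value of the best $\epsilon$-soft policy.

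**Assumption 2.3** (Network $[\mathsf G]$). The network is jointly measurable, continuously differentiable in $\theta$, and zero at $\theta=0$. Its gradient at the origin, $\phi_h(x)$, satisfies

$$
|\phi_h(x)|\le1,\qquad|\nabla_\theta V_h^\theta(x)-\phi_h(x)|\le\zeta\le1/H\quad(\theta\in\Theta).
$$

Write $U^\theta=\langle\phi,\theta\rangle$, so that $|V^\theta-U^\theta|\le\zeta R$.

Training the last layer of any network with normalized features gives $\zeta=0$. For an example with trained hidden weights, take $t_h=(h-1)/H$, an input map with $|\iota|\le1$, and

$$
V_h^\theta(x)=\frac{1-t_h}{\sqrt m}\sum_{j=1}^m(-1)^j\tanh\langle\omega_j+\theta_j,\iota(t_h,x)\rangle,\qquad m\text{ even},\quad\omega_{2j}=\omega_{2j-1}. \tag{4}
$$

Since $|\tanh'|\le1$ and $|\tanh''|\le1$, the assumption holds with $\zeta=R/\sqrt m$ once $m\ge R^2H^2$.

**Definition 2.4** (Variation and residuals $[\mathsf G]$). Let $\psi_h=\big(r_h,\ \gamma\phi_{h+1}(X_{h+1})-\phi_h(X_h)\big)\in\mathbb R^{1+d}$. Fix $B\ge1$ with

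$$
\sum_h\sup_{x,a}\big|\mathbb E[\psi_h\mid x,a]\big|\le B,\qquad\sum_h\sup_{x,a}\mathbb E\big[|\psi_h|^2\mid x,a\big]\le B^2. \tag{5}
$$

Fix a comparator $\theta^\circ\in\Theta$, write $U^\circ=U^{\theta^\circ}$, and put

$$
\varepsilon_{\rm app}=\|\mathcal TU^\circ-U^\circ\|_\infty,\qquad
\eta_{\rm con}=\sup_{\theta,h,x}\ \operatorname*{osc}_a\,\big(\widehat Q_{V^\theta,h}-Q_{V^\theta,h}\big)(x,a),
$$

where $\operatorname{osc}$ is the maximum minus the minimum.

The choice $B=3H$ is always valid, and $B=O(1)$ in Section 5. We have $\varepsilon_{\rm app}\le2\|U^\circ-V^\star\|_\infty$. The *contrast error* $\eta_{\rm con}$ ignores any score error that is common to all actions.

## 3 Energy inequality and policy-loss bound

### 3.1 The energy inequality

For $0\le s<1$, put $c_h=\gamma\sqrt{1+\kappa_h^2/(1-s)}$ and define

$$
z^\top J_sz=\Big(1-\frac sH\Big)\sum_{h=1}^Hw_hz_h^2-\sum_{h=1}^{H-1}w_hc_hz_hz_{h+1}.
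$$

Thus $J_0=J$. By continuity, $J\succ0$ implies $J_s\succ0$ for some $s>0$.

In Sections 3.1 and 3.2 we allow $n$ learners who see the same episodes. Each has its own reward, network and comparator, satisfying Assumption 2.3 and (5). Their rewards and values are stacked into vectors in $\mathbb R^n$. For $\mathsf A_{\rm run}$, $n=1$.

Let $\pi$ be the deterministic Markov policy played at parameter $\theta$. With expectations under $\pi$, define

$$
\begin{aligned}
e_h&=U_h^\theta-U_h^\circ, &\bar e_h(x)&=\mathbb E[e_{h+1}(X_{h+1})\mid X_h=x],\\
\Delta_h(x)&=U_h^\circ(x)-Q_{U^\circ,h}(x,\pi_h(x)),\quad &v_h(x)^2&=\mathbb E\big[|e_{h+1}(X_{h+1})-\bar e_h(x)|^2\mid X_h=x\big].
\end{aligned}
$$

Evaluating functions of level $h$ at $X_h$, put

$$
\mathcal E(\theta)=\sum_hw_h\,\mathbb E\langle e_h,\ e_h-\gamma\bar e_h+\Delta_h\rangle,\qquad
\mathcal V(\theta)=\gamma^2\sum_hw_h\,\mathbb Ev_h^2 .
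$$

The temporal difference $r_h+\gamma U_{h+1}^\theta-U_h^\theta$ has conditional mean $\gamma\bar e_h-e_h-\Delta_h$. Hence $\mathcal E(\theta)$ is the inner product of the mean linearized update with $\theta^\circ-\theta$.

**Lemma 3.1** (Energy inequality $[\mathsf G]$). Let $J_s\succ0$ with $0<s<1$, and suppose that pointwise

$$
|\Delta_h|\le\gamma\kappa_hv_h+\eta\qquad(1\le h\le H). \tag{6}
$$

Then

$$
\mathcal E(\theta)\ge\frac s4\,\mathcal V(\theta)-\frac{H^2\eta^2}{4s}.
$$

*Proof.* Define $q_1=0$, $p_h=(1-s/H)w_h-q_h$, and $q_{h+1}=w_h^2c_h^2/(4p_h)$. The $p_h$ are the pivots of Gaussian elimination for $J_s$, so they are positive. It follows that $q_h\ge0$, $p_h\le w_h$, and $q_{h+1}\ge\gamma^2w_h/4$.

Put $z_h^2=\mathbb E|e_h|^2$ and $y_h=\gamma(|\bar e_h|+\kappa_hv_h)$. Cauchy–Schwarz gives $y_h^2\le c_h^2\big(|\bar e_h|^2+(1-s)v_h^2\big)$. The laws of $X_h$ and $X_{h+1}$ come from the same policy, so $\mathbb E(|\bar e_h|^2+v_h^2)=z_{h+1}^2$. Therefore

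$$
\mathbb Ey_h^2\le c_h^2\big(z_{h+1}^2-s\,\mathbb Ev_h^2\big).
$$

By (6), the $h$th inner product in $\mathcal E$ is at least $|e_h|^2-|e_h|y_h-|e_h|\eta$. Use

$$
w_h|e_h|y_h\le p_h|e_h|^2+\frac{w_h^2y_h^2}{4p_h},\qquad
|e_h|\eta\le\frac sH|e_h|^2+\frac{H\eta^2}{4s}.
$$

As $w_h\le1$, the $h$th term of $\mathcal E$ is at least

$$
q_hz_h^2-q_{h+1}z_{h+1}^2+s\,q_{h+1}\mathbb Ev_h^2-\frac{H\eta^2}{4s}.
$$

Sum over $h$, using $q_1=0$ and $z_{H+1}=0$. ∎

### 3.2 FIFO replay and stale targets

For a run of $T\ge\Lambda:=N+H\tau$ episodes, set

$$
\alpha=\frac1{4B\sqrt{T\Lambda}},\qquad\Gamma^2=R^2\Big(B\sqrt{\Lambda/T}+H\zeta\Big). \tag{7}
$$

The greedy policy is discontinuous in $\theta$, so the policies in the buffer need not be close to the current one. We therefore charge each replayed episode to the parameter that generated it. This requires only that the parameters move slowly.

**Proposition 3.2** (Energy bound under replay $[\mathsf A_{\rm run},\mathsf A_{\rm game}]$). Let $J_s\succ0$ with $0<s<1$, and let (6) hold at every parameter. If each of the $n$ learners uses the update of Algorithm 1 with step size (7), then

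$$
\frac1T\sum_{k=1}^T\mathbb E\,\mathcal V(\theta_k)\le\frac{808\,n\,\Gamma^2}s+\frac{2H^2\eta^2}{s^2}.
$$

*Proof.* Steps 1–3 concern one learner. Write $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm, using the Frobenius norm for matrices.

*Step 1 (linearized update).* For episode $j$, put $M_j=\sum_hw_h\phi_h(X_h)\psi_h^\top$. Split each $\psi_h$ into its conditional mean and a martingale difference. By (5), each of the two resulting sums has norm at most $B$. Thus $\|M_j\|_2\le2B$.

Let $\tilde g_k=\frac Wb\sum\phi_h(x)\langle\psi_h,(1,\theta_k)\rangle$, summed over the $k$th minibatch. Given the past and the buffer, its mean is

$$
\frac1N\sum_{j=k-N+1}^kM_j(1,\theta_k),
$$

which has $L^2$ norm at most $2\sqrt2RB$. Its conditional variance is at most $\frac W{bN}\,2R^2\sum_{j,h}|\psi_{j,h}|^2$. This has mean at most $2R^2B^2$, since $W\le b$. Hence $\|\tilde g_k\|_2\le\sqrt{10}\,RB$.

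*Step 2 (lag and curvature).* For one record, the actual and linearized temporal differences differ by at most $2\zeta R+|\theta_k-\theta_{k'}|$. The linearized one is at most $3R$ in absolute value, and $|\nabla_\theta V^\theta|\le2$. With $\hat g_i=0$ for $i\le0$, we obtain

$$
|\hat g_k-\tilde g_k|\le7H\zeta R+2H\alpha\sum_{i=k-\tau}^{k-1}|\hat g_i|.
$$

We have $H\zeta\le1$ and $4\alpha H\tau\le1$. Since $\sqrt{10}+7+21/2<21$, induction on $k$ gives

$$
\|\hat g_k\|_2\le21RB,\qquad\|\hat g_k-\tilde g_k\|_2\le7H\zeta R+42\,\alpha H\tau RB. \tag{8}
$$

*Step 3 (reuse).* Put $F_j(\theta)=\langle M_j(1,\theta),\theta^\circ-\theta\rangle$. This function is $4R|M_j|$-Lipschitz on $\Theta$. For $k-N<j\le k$, Cauchy–Schwarz and (8) give

$$
\mathbb E|F_j(\theta_k)-F_j(\theta_j)|\le168\,\alpha NR^2B^2.
$$

No independence between $\theta_k$ and episode $j$ is used. By Step 1, $\mathbb E\langle\tilde g_k,\theta^\circ-\theta_k\rangle=\frac1N\sum_j\mathbb EF_j(\theta_k)$. Nonexpansiveness of the projection gives

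$$
\langle\hat g_k,\theta^\circ-\theta_k\rangle\le\frac{|\theta_k-\theta^\circ|^2-|\theta_{k+1}-\theta^\circ|^2}{2\alpha}+\frac\alpha2|\hat g_k|^2.
$$

Continue the recursion to $T'=T+N-1\le2T$ and sum. Using (8) and $|\theta^\circ-\theta_k|\le2R$,

$$
\sum_{k=1}^{T'}\frac1N\sum_{j=k-N+1}^k\mathbb EF_j(\theta_j)
\le\frac{R^2}{2\alpha}+2TR^2\big(400\,\alpha B^2\Lambda+14H\zeta\big)\le202\,T\,\Gamma^2. \tag{9}
$$

*Step 4 (energy).* The parameter $\theta_j$ is fixed before episode $j$ is played. The sum of $\mathbb EF_j(\theta_j)$ over the learners therefore equals $\mathbb E\,\mathcal E(\theta_j)$. In (9), each episode $1\le j\le T$ has total weight one, and all weights sum to $T'$. Since $\mathcal V\ge0$, Lemma 3.1 yields

$$
\frac s4\sum_{j=1}^T\mathbb E\,\mathcal V(\theta_j)\le202\,nT\,\Gamma^2+2T\,\frac{H^2\eta^2}{4s}.\qquad∎
$$

### 3.3 Policy-loss bound

Put $C_w=1+\sum_h\kappa_h^2/w_h$.

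**Lemma 3.3** (Greedy defect $[\mathsf G]$). Let $\pi$ be greedy for $\widehat Q_{V^\theta}$. Then (6) holds with $\eta=\varepsilon_{\rm app}+\eta_{\rm con}+2\zeta R$, and

$$
\operatorname{Loss}(\pi)\le2H\eta+\sqrt{C_w\mathcal V(\theta)}.
$$

*Proof.* Fix $h$ and $x$. Let $a=\pi_h(x)$, and let $a^\circ$ maximize $Q_{U^\circ}$. Greediness gives $Q_{V^\theta}(a^\circ)-Q_{V^\theta}(a)\le\eta_{\rm con}$. Replacing $V^\theta$ by $U^\theta$ costs at most $2\zeta R$. Since $Q_{U^\circ}=Q_{U^\theta}-\gamma Pe_{h+1}$, inequality (3) gives

$$
0\le Q_{U^\circ}(a^\circ)-Q_{U^\circ}(a)\le\eta_{\rm con}+2\zeta R+\gamma\kappa_hv_h(x).
$$

Together with $|U_h^\circ(x)-Q_{U^\circ}(a^\circ)|\le\varepsilon_{\rm app}$, this proves (6).

Backward induction gives $V_1^\star\le U_1^\circ+H\varepsilon_{\rm app}$. Telescoping gives $\int(U_1^\circ-V_1^\pi)\,d\mu=\sum_h\gamma^{h-1}\mathbb E\Delta_h$. Thus $\operatorname{Loss}(\pi)\le2H\eta+\gamma\sum_h\kappa_h\mathbb Ev_h$, and Cauchy–Schwarz completes the proof. ∎

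**Theorem 3.4** (Policy loss of the replay algorithm $[\mathsf A_{\rm run}]$). Let the model have influence $\kappa$, let Assumption 2.3 hold, and let $J_s\succ0$ with $0<s<1$. For $T\ge N+H\tau$ and step size (7),

$$
\frac1T\sum_{k=1}^T\mathbb E\operatorname{Loss}(\pi_k)
\le\frac{\sqrt{C_w}}s\left[37R\sqrt B\Big(\frac{N+H\tau}T\Big)^{1/4}+37R\sqrt{H\zeta}+4H(\varepsilon_{\rm app}+\eta_{\rm con})\right].
$$

*Proof.* Combine Lemma 3.3, Proposition 3.2 with $n=1$, and Jensen's inequality. The average loss is at most $s^{-1}\sqrt{C_w}\,(29\Gamma+4H\eta)$. Finally, $8H\zeta R\le8R\sqrt{H\zeta}\le8\Gamma$. ∎

The bound concerns the policies selected by the implemented score, so no separate deployment step is needed. It has no explicit dependence on the number of parameters, states or actions.

## 4 The clock criterion

### 4.1 Sharpness of the clock condition

Call an instance *exact* if $\zeta=\varepsilon_{\rm app}=\eta_{\rm con}=0$. Its class is linear and contains $V^\star$, and its score ranks actions correctly for every member of the class.

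**Lemma 4.1** (Barrier $[\mathsf A_{\rm run}]$). Let $d=1$ and $V^\theta=\theta\phi$. Suppose that one policy $\pi^-$ is played at every $\theta<\bar\theta$, where $0<\bar\theta<1$, and that

$$
\bar g(\bar\theta):=\mathbb E^{\pi^-}\sum_hw_h\phi_h\big(r_h+\bar\theta(\gamma\phi_{h+1}-\phi_h)\big)<0 .
$$

For each $N,\tau,b,R$ there is $c>0$ such that, for all $\alpha\le c$ and all $T$,

$$
\mathbb P(\pi_1=\dots=\pi_T=\pi^-)\ge1-Te^{-c/\alpha}. \tag{10}
$$

*Proof:* See Appendix A.

**Theorem 4.2** (Clock criterion $[\mathsf A_{\rm run}]$). Fix $H,\gamma,\kappa,w$, and let $J$ be given by (1).

(a) If $J\succ0$, then on every exact instance with influence $\kappa$, and for every $N,\tau,b$, the average expected loss with step size (7) is $O(T^{-1/4})$.

(b) If $J$ has a negative eigenvalue, there is a finite exact instance with influence $\kappa$, two actions, one parameter and $\widehat Q=Q$, on which (10) holds for a policy $\pi^-$ that is strictly suboptimal at every state of every level $h<H$.

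In case (b), the average expected loss tends to $\operatorname{Loss}(\pi^-)>0$ for step size (7), and for any step size with $\alpha\log T\to0$.

*Proof.* Part (a) follows from Theorem 3.4. We construct the instance for (b).

*Test vector.* The off-diagonal entries of $J$ are negative, so replacing the coordinates of $z$ by their absolute values does not increase $z^\top Jz$. After a small perturbation we have $z^\top Jz<0$ with every $z_h>0$.

*Dynamics.* The states at level $h$ are the binary strings of length $h-1$. For $h<H$, action $+$ appends a one with probability $\rho_h$ and a zero otherwise. Action $-$ does the same with probability $1-\rho_h$. Choose $\rho_h\in(1/2,1)$ so that

$$
\frac{(2\rho_h-1)^2}{\rho_h(1-\rho_h)}=\kappa_h^2 .
$$

The left side is the $\chi^2$-divergence in both directions.

Let $\pi^\pm$ be the two constant policies, and let $\Xi_h(x)$ be the probability of $x$ under $\pi^+$ divided by its probability under $\pi^-$. Then

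$$
P_-\Xi_{h+1}=\Xi_h,\qquad P_+\Xi_{h+1}=(1+\kappa_h^2)\Xi_h,\qquad m_h:=\mathbb E^{\pi^-}\Xi_h^2=\prod_{j<h}(1+\kappa_j^2).
$$

*Feature and rewards.* Put $\phi_h=z_h\Xi_h/\sqrt{m_h}$ and $\phi_{H+1}=0$, with $z$ scaled so that $\phi\le1/2$. Let $D_h=\gamma(P_+-P_-)\phi_{h+1}$, which is positive for $h<H$. Define

$$
r_h(\cdot,+)=\phi_h-\gamma P_+\phi_{h+1},\qquad r_h(\cdot,-)=\phi_h-\gamma P_-\phi_{h+1}-\tfrac12D_h .
$$

These rewards lie in $[-1,1]$. We have $Q_\phi(\cdot,+)=\phi_h$ and $Q_\phi(\cdot,-)=\phi_h-D_h/2$. Thus $V^\star=\phi$, the instance is exact with $\theta^\circ=1$, and action $-$ is strictly suboptimal for $h<H$. At level $H$ the two actions coincide, and we identify them.

*Barrier.* Since $Q_{\theta\phi}(\cdot,+)-Q_{\theta\phi}(\cdot,-)=(\theta-\frac12)D_h$, the algorithm plays $\pi^-$ whenever $\theta<1/2$. At $\theta=1/2$, the temporal difference under $\pi^-$ has conditional mean $\frac12(\phi_h-\gamma P_+\phi_{h+1})$. Therefore

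$$
\bar g(\tfrac12)=\frac12\sum_{h\le H}w_hz_h^2-\frac\gamma2\sum_{h<H}w_h(1+\kappa_h^2)\sqrt{\frac{m_h}{m_{h+1}}}\,z_hz_{h+1}=\frac12z^\top Jz<0 .
$$

Apply Lemma 4.1. ∎

### 4.2 Uniform and exponential clock weights

**Corollary 4.3** (Explicit thresholds $[\mathsf G]$).

(a) For $w\equiv1$ and constant $\kappa$, we have $\lambda_{\min}(J)=1-\gamma\sqrt{1+\kappa^2}\cos\frac\pi{H+1}$, which gives (2). At $\gamma=1$ the threshold is $\kappa=\tan\frac\pi{H+1}$.

(b) For every $\kappa$ and $\gamma$, the weights

$$
w_h=\exp\Big\{-2\sum_{j=h}^{H-1}\Big(\kappa_j^2+\frac1H\Big)\Big\} \tag{11}
$$

satisfy $J_{1/2}\succ0$, $\min_hw_h\ge e^{-2K-2}$, and $C_w\le1+Ke^{2K+2}$.

(c) Let $\gamma=1$, $\kappa_h^2=K_0/H$ and $w_h=\omega(h/H)$, where $\omega:[0,1]\to(0,1]$ is $C^1$. For large $H$, we have $J\succ0$ if $\omega'/\omega>K_0$ everywhere, and $J$ has a negative eigenvalue if $\omega'/\omega<K_0$ somewhere.

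*Proof.* In the variables $u_h=\sqrt{w_h}\,z_h$,

$$
z^\top J_sz=\Big(1-\frac sH\Big)\sum_hu_h^2-\sum_{h<H}\beta_hu_hu_{h+1},\qquad\beta_h=c_h\sqrt{w_h/w_{h+1}}.
$$

On $m$ consecutive coordinates, the maximum of $\sum u_hu_{h+1}/\sum u_h^2$ is $\cos\frac\pi{m+1}$, and it is attained by a positive sine vector. This proves (a).

For (b), $\beta_h\le\sqrt{1+2\kappa_h^2}\,e^{-\kappa_h^2-1/H}\le e^{-1/H}\le1-\frac1{2H}$. The other two bounds follow directly from (11).

For (c), at $s=0$ we have, uniformly in $h$,

$$
\beta_h=1+\frac{K_0-(\omega'/\omega)(h/H)}{2H}+o(1/H).
$$

In the first case all $\beta_h<1$. In the second, $\beta_h\ge1+c/H$ on $m\ge c'H$ consecutive levels, for some $c,c'>0$. Then $(1+c/H)\cos\frac\pi{m+1}>1$ for large $H$. ∎

The negative part of (c) is local. It also applies, for $K_0>2/3$, to replay weights with the profile $t^{2/3}$ that optimizes the $L^2$ propagation coefficient in [1] at unit discount.

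### 4.3 Lower bound on the rate

**Proposition 4.4** (The exponent $1/4$ is optimal $[\mathsf G]$). For every $T$ there is a family of exact instances with $H=2$, $R=1$ and $\kappa_1^2=4/3$, sharing their features, successor kernel and score, such that every learner has average expected loss at least $T^{-1/4}/17$ on some member.

*Proof:* See Appendix A. The construction adapts the standard one for dimension-free linear bandits [8].

## 5 Point models at high control frequency

Let $\gamma=1$ and $t_h=(h-1)/H$. In $\mathbb R^D$, consider

$$
X_{h+1}=X_h+\frac1H\big\{f(t_h,X_h)+G(t_h,X_h,A_h)\big\}+\frac1{\sqrt H}\,\sigma(t_h,X_h)\,\xi_h, \tag{12}
$$

where the $\xi_h$ are independent standard Gaussian vectors and $\sigma$ is invertible. The learner knows its control term $G$. It knows neither $f$ nor $\sigma$, and it uses an arbitrary guess $\hat f$ for $f$.

All of $f,\hat f,G,\sigma$ are measurable and bounded by a constant $S$. We assume $\phi_h=\varphi(t_h,\cdot)$, where $\varphi(1,\cdot)=0$ and the derivatives of $\varphi$ up to order four have Euclidean norm at most $S$. Network (4) satisfies this uniformly in its width if the $\omega_j$ and the derivatives of $\iota$ are bounded.

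In this section, $O(\cdot)$ hides polynomial factors in $D$, $S$, the number of agents, and the constants $K_0$ and $L$ below. These factors do not depend on $H,T,R,d$.

Let $\mathcal L^a=\partial_t+(f+G(\cdot,a))\cdot\nabla+\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2)$. Taylor expansion and the vanishing of odd Gaussian moments give

$$
\mathbb E[\phi_{h+1}-\phi_h\mid x,a]=\frac{\mathcal L^a\varphi(t_h,x)}H+O(H^{-2}),\qquad
\mathbb E\big[|\phi_{h+1}-\phi_h|^2\mid x,a\big]=O(H^{-1}). \tag{13}
$$

If $|r_h|\le1/H$, then (5) holds with $B=O(1)$.

### 5.1 One agent

Let $r_h=\ell(t_h,X_h,A_h)/H$ with $|\ell|\le1$, and suppose that $|\sigma^{-1}(G(\cdot,a)-G(\cdot,a'))|^2\le K_0$. The agent uses the point score

$$
\widehat Q_{V,h}(x,a)=\frac{\ell(t_h,x,a)}H+V_{h+1}\Big(x+\frac{\hat f(t_h,x)+G(t_h,x,a)}H\Big). \tag{14}
$$

For $u=\langle\varphi,\theta^\circ\rangle$, let $\varrho=\|\max_a(\mathcal L^au+\ell(\cdot,a))\|_\infty$ be its Hamilton–Jacobi–Bellman residual.

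**Theorem 5.1** (Vanishing model floor $[\mathsf A_{\rm run}]$). Let $H\ge K_0$. Use the weights (11) with $\kappa_h^2=2K_0/H$ and step size (7). Then

$$
\frac1T\sum_{k=1}^T\mathbb E\operatorname{Loss}(\pi_k)
\le e^{2K_0}\,O\!\left(R\Big(\frac{N+H\tau}T\Big)^{1/4}+R\sqrt{H\zeta}+\varrho+\frac RH\right).
$$

*Proof.* The successor laws of two actions are Gaussian with the same covariance. Their $\chi^2$-divergence is at most $e^{K_0/H}-1\le2K_0/H$. By (13), $\varepsilon_{\rm app}\le\varrho/H+O(R/H^2)$.

To bound $\eta_{\rm con}$, fix $h,x,a,a'$ and put

$$
\Phi(y)=U_{h+1}^\theta\big(y+G(t_h,x,a)/H\big)-U_{h+1}^\theta\big(y+G(t_h,x,a')/H\big).
$$

Its first and second derivatives are $O(R/H)$. Apart from their common reward term, the true and modeled score differences are $\mathbb E\,\Phi(x+f/H+\sigma\xi/\sqrt H)$ and $\Phi(x+\hat f/H)$. Each equals $\Phi(x)+O(R/H^2)$.

Passing from $U^\theta$ to $V^\theta$ gives $\eta_{\rm con}\le O(R/H^2)+4\zeta R$. Apply Theorem 3.4 and Corollary 4.3(b). ∎

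The absolute score error of (14) is generally of order $1/H$, so a bound that sums it over an episode has a floor of order one. The contrast error is smaller by another factor $1/H$. Observed successors are what make this useful: a label built from the predicted successor would put the full error into every target.

**Proposition 5.2** (Failure of uniform replay $[\mathsf A_{\rm run}]$). For every $K_0>0$ there is a one-dimensional problem as above, with two actions, one parameter, $\hat f=f$ and $\zeta=\varrho=0$, and a constant $\delta>0$ with the following property. For all large $H$ and $w\equiv1$, conclusion (10) holds for a policy with loss at least $\delta$.

*Proof:* See Appendix A.

On the same problem, Theorem 5.1 gives limiting loss $O(R/H)$ with exponential weights.

### 5.2 Several agents

Let $n$ agents act on (12) through $G(t,x,a)=\sum_iG_i(t,x)a^i$. Action $a^i$ lies in a compact convex subset $\mathcal A_i$ of the unit ball. Assume $\|G_i\|\le S$ and $\|\sigma^{-1}G_i\|^2\le K_0$. Agent $i$ receives

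$$
r_h^i=\frac1H\Big(\ell_i(t_h,X_h)-\frac12|A_h^i|^2\Big),\qquad|\ell_i|\le\frac12 .
$$

No relation among the $\ell_i$ is imposed.

In $\mathsf A_{\rm game}$, each agent runs Algorithm 1 with its own network, which is continuous in $x$ and has features $\varphi^i$ as above. It observes the state and its own reward. It plays a measurable maximizer over $\mathcal A_i$ of

$$
-\frac{|a|^2}{2H}+V_{h+1}^{\theta^i}\Big(x+\frac{\hat f_i(t_h,x)+G_i(t_h,x)a}H\Big).
$$

It does not observe or model the other agents' actions.

Let $\mathsf J^i$ be the expected return of agent $i$, and put

$$
\operatorname{Gap}(\pi)=\max_i\ \sup_{\tilde\pi^i}\big\{\mathsf J^i(\tilde\pi^i,\pi^{-i})-\mathsf J^i(\pi)\big\}.
$$

Deviations may be randomized and history-dependent.

Choose comparators $u^i=\langle\varphi^i,\theta^{\circ i}\rangle$, and define

$$
\mathcal H^i(a)=\mathcal L^au^i+\ell_i-\tfrac12|a^i|^2,\qquad
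a^{\circ i}=\Pi_{\mathcal A_i}(G_i^\top\nabla u^i),\qquad
\varrho=\max_i\|\mathcal H^i(a^\circ)\|_\infty .
$$

The action $a^{\circ i}$ maximizes $\mathcal H^i$ in its $i$th argument. Thus $\varrho=0$ says that $(u^i)$ solves the Nash system of the differential game. Let $L$ bound, uniformly in $(t,x)$, the operator norm of the $n\times n$ matrix

$$
\mathsf L_{ij}=|G_j^\top\nabla u^i|+\mathbf 1\{i=j\}.
$$

**Theorem 5.3** (Convergence to Nash equilibrium $[\mathsf A_{\rm game}]$). Let every agent use the weights (11) with $\kappa_h^2=K_0L^2/H$ and step size (7). Then

$$
\frac1T\sum_{k=1}^T\mathbb E\operatorname{Gap}(\pi_k)
\le e^{K_0(L^2+2)}\,O\!\left(R\Big(\frac{N+H\tau}T\Big)^{1/4}+R\sqrt{H\zeta+\frac1H}+\varrho\right).
$$

*Proof.* Put $\beta=R\sqrt{H\zeta+1/H}$. Fix the parameters and let $\pi$ be the profile played. Let $d_h^i(x)=|\pi_h^i(x)-a^{\circ i}(t_h,x)|$ and $d_h=(d_h^i)_i$. Let $v_h^i$ be the conditional standard deviation of $e_{h+1}^i$, so that $v_h^2=\sum_i(v_h^i)^2$.

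*Step 1 (action error).* Put $p=G_i^\top\nabla U_{h+1}^{\theta^i}(x)$. Up to a constant, $H$ times the score of agent $i$ equals

$$
\langle a,p\rangle-\tfrac12|a|^2+O(R/H+RH\zeta).
$$

The quadratic is $1$-strongly concave and is maximized at $\Pi_{\mathcal A_i}p$. Hence $|\pi_h^i-\Pi_{\mathcal A_i}p|=O(\beta)$. The projection is nonexpansive, and $\nabla u^i$ changes by $O(R/H)$ in one time step. It follows that

$$
d_h^i\le|G_i^\top\nabla e_{h+1}^i(x)|+O(\beta)\le\sqrt{K_0}\,|\sigma^\top\nabla e_{h+1}^i(x)|+O(\beta).
$$

Given $X_h=x$, the variable $e_{h+1}^i(X_{h+1})$ is the sum of a constant, the term $H^{-1/2}\langle\sigma^\top\nabla e_{h+1}^i(x),\xi_h\rangle$, and a remainder of $L^2$ norm $O(R/H)$. Thus $|\sigma^\top\nabla e_{h+1}^i(x)|\le\sqrt H\,v_h^i+O(R/\sqrt H)$, and

$$
|d_h|\le\sqrt{K_0H}\,v_h+O(\beta). \tag{15}
$$

*Step 2 (energy).* For any two action profiles,

$$
|\mathcal H^i(a)-\mathcal H^i(a')|\le\sum_j\mathsf L_{ij}|a^j-a'^j|. \tag{16}
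$$

By (13), $\Delta_h^i=-\mathcal H^i(\pi_h)/H+O(R/H^2)$. Therefore

$$
|\Delta_h|\le\frac{L|d_h|}H+O\Big(\frac{\varrho+R/H}H\Big)\le L\sqrt{\frac{K_0}H}\,v_h+O\Big(\frac{\varrho+\beta}H\Big).
$$

Since $v_H=0$, this is (6) with $H\eta=O(\varrho+\beta)$.

Put $Z=H^{-1}\sum_h|d_h(X_h)|$. By (15), $\mathbb E^\pi Z^2\le2K_0\sum_h\mathbb E^\pi v_h^2+O(\beta^2)$. Proposition 3.2 and Corollary 4.3(b) now give

$$
\frac1T\sum_{k=1}^T\mathbb E\big[\mathbb E^{\pi_k}Z^2\big]\le e^{2K_0L^2}\,O(\Gamma^2+\varrho^2+\beta^2). \tag{17}
$$

*Step 3 (deviations).* Under any profile, telescoping (13) gives

$$
\mathsf J^i=\int u^i(0,\cdot)\,d\mu+\frac1H\sum_h\mathbb E\,\mathcal H^i(A_h)+O(R/H).
$$

Under $\pi$, (16) gives $\mathcal H^i(A_h)\ge-\varrho-L|d_h|$. If only agent $i$ deviates, then

$$
\mathcal H^i(A_h)\le\mathcal H^i(A_h^i,a^{\circ,-i})+L|d_h|\le\varrho+L|d_h|.
$$

Given the past states, the successor law under the deviation is a mixture of Gaussians. By convexity, its density with respect to the successor law under $\pi$ has second moment at most $e^{4K_0/H}$. The density of the whole state path therefore has second moment at most $e^{4K_0}$. By Cauchy–Schwarz,

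$$
\operatorname{Gap}(\pi)\le L(1+e^{2K_0})\big(\mathbb E^\pi Z^2\big)^{1/2}+2\varrho+O(R/H).
$$

Average over episodes and apply (17). ∎

The constant $L$ is at most the largest row or column sum of $\mathsf L$. If these sums stay bounded as agents are added, the prefactor is polynomial in $n$ and $D$. If the Nash system has a classical solution with bounded gradient, then approximating it together with $\partial_t$, $\nabla$ and $\nabla^2$ makes $\varrho$ small while $L$ stays bounded.

## 6 Scope and related work

### 6.1 Conditions for implementations

The weights (11) change only how minibatches are drawn, and they need only an upper bound on the influence. The guarantees have the following limits.

- The network must remain close to its linearization. Feature learning beyond that regime is not covered.
- The bounds concern average loss, or equivalently a uniformly chosen iterate.
- Finite influence is a coverage property of the dynamics. With weights (11), the constants are exponential in the total influence $K$. This is independent of $H$ in Section 5, but can be linear in $H$ under Remark 2.2.
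- The episode count in Section 5 is independent of $H$ when $H\tau$ is bounded, in particular when $\tau=0$. The work per episode and the width of (4) still grow with $H$.
- Theorem 4.2 is a worst-case criterion, and it leaves open the case $\lambda_{\min}(J)=0$.

### 6.2 Related work

**Deep $V$-learning.** The algorithm template, the distinction between observed and predicted successors, and the question of how to weight levels come from [1]. Its regression rates allow general sparse ReLU classes under resets and Bellman closure. Our network class is narrower, while our theorem covers gradient steps on the agent's own buffer without either assumption.

**TD analyses.** Positivity of the on-policy TD form is due to Tsitsiklis and Van Roy [4], and Ollivier [9] emphasizes its Dirichlet-form component. The projected-gradient argument and the comparison with an earlier iterate in Proposition 3.2 follow Bhandari, Russo and Singal [5]. The linearization follows Cai et al. [6]. Lemma 3.1 uses the variance component to pay for greedy action errors. Its exponential weights are a discrete counterpart of the weighted norms used for backward stochastic differential equations [7].

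**SARSA and greedy control.** The convergence theorems for linear SARSA in [10, 11] require policy improvement with a small Lipschitz constant, which excludes greedy actions. Suboptimal limits and multiple solutions of the projected equation are known to occur [12, 13]. Theorem 4.2 identifies the clock weights for which a realizable trap exists.

**Reweighting.** Kolter [14] and Sutton, Mahmood and White [15] change the sampling weights to control off-policy evaluation. For control, van der Laan and Kallus [16] prove global convergence of occupancy-weighted fitted $Q$-iteration without Bellman completeness. They anneal a temperature, assume small approximation error along the annealing path and a norm-interpolation inequality, and use a margin condition to reach the greedy optimum. Our weights depend only on the clock and need none of these conditions.

**Diffusions.** It is classical that greedy control in continuous time needs the input gain but not the uncontrolled drift [17, 18]. Mou [19] shows that ellipticity gives positivity of Bellman operators in Sobolev spaces and builds an off-policy proximal algorithm on it. That is the closest precedent for Lemma 3.1. Blanchet, Hao and Xu [20] obtain nearly logarithmic regret uniformly in the time step by fitting a correctly specified parametric model under curvature and exploration conditions. Theorem 5.1 has a slower rate, but it allows an arbitrary bounded unknown drift and never fits it.

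**Differential games.** Han, Hu and Long [21] prove convergence of deep fictitious play for short time horizons, leaving aside the optimization of the subproblems. Plank and Zhang [22] treat independent learning in linear-quadratic games through approximate potentials. Theorem 5.3 covers the learning dynamics in nonlinear games without a smallness condition on the coupling.

## 7 Conclusion

With shared parameters and a realizable value function, the sign of $\lambda_{\min}(J)$ separates guaranteed convergence of greedy deep $V$-learning from the existence of a trap. Uniform replay loses the guarantee at the threshold (2), and exponential clock weights restore it at the optimal dimension-free rate in $T$. For diffusions, a point model that gets only the agent's own control term right then suffices at high frequency. The same energy inequality gives approximate Nash equilibria for independent learners.

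## Appendix A. Deferred proofs

**Proof of Lemma 4.1.** Consider the process that makes the same updates but always plays $\pi^-$. It agrees with the algorithm up to the first index $k_*$ with $\theta_{k_*}\ge\bar\theta$, and its episodes are independent and identically distributed. Put $\beta=-\bar g(\bar\theta)>0$ and $M=3RH$, so that $|\hat g_k|\le M$.

Let $Y_k$ be the $k$th update with all online and target parameters replaced by $\bar\theta$. Then $|Y_k|\le M$ and $\mathbb EY_k=-\beta$. The variable $Y_k$ depends only on episodes $k-N+1,\dots,k$ and the $k$th draw of indices. Hence $Y_k,Y_{k+N},Y_{k+2N},\dots$ are independent.

Take $m=N\lfloor c_0/\alpha\rfloor$, with $c_0>0$ small enough that, for all small $\alpha$,

$$
(m+\tau)\alpha M<\min\{\bar\theta,\ 1-\bar\theta,\ \beta/(4H)\}.
$$

Suppose $k_*\le T$. All iterates with indices from $k_*-m-\tau$ to $k_*$ lie within $(m+\tau)\alpha M$ of $\bar\theta$, and thus in $(0,1)$. In particular, these indices exceed one and the projection is inactive.

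For $k_*-m\le k<k_*$, we then have $|\hat g_k-Y_k|\le2H(m+\tau)\alpha M\le\beta/2$. The sum of these $m$ updates is $(\theta_{k_*}-\theta_{k_*-m})/\alpha>0$. Therefore

$$
\sum_{k=k_*-m}^{k_*-1}(Y_k+\beta)>\frac{m\beta}2 .
$$

For a fixed window, split the sum into its $N$ residue classes and apply Hoeffding's inequality to each. The event has probability at most $N\exp\{-m\beta^2/(8NM^2)\}$. A union bound over at most $T$ windows proves (10), after decreasing $c$. ∎

**Proof of Proposition 4.4.** Let $\gamma=1$, $m=\lceil\sqrt T\rceil$ and $\nu=1/(4\sqrt m)$. Index the instances by $\omega\in\{\pm1\}^m$.

The initial state $i$ is uniform on $\{1,\dots,m\}$. Action $a\in\{\pm1\}$ gives no reward. It leads to $(i,a)$ with probability $3/4$ and to $(i,-a)$ otherwise, so $\kappa_1^2=4/3$. At $(i,y)$, either action gives a reward in $\{\pm1\}$ with mean $\nu\omega_iy$. Then $V_1^\star=\nu/2$, and a wrong first action costs $\nu$.

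With orthonormal $\mathbf e_0,\dots,\mathbf e_m$, take $\phi_1=\mathbf e_0$ and $\phi_2(i,y)=y\mathbf e_i$. These features realize $V^\star$ with $|\theta^\circ|^2=\nu^2/4+m\nu^2\le1$. The score that uses the true successor kernel and zero rewards has $\eta_{\rm con}=0$ and does not depend on $\omega$.

Flipping $\omega_i$ changes the law of $T$ episodes by a relative entropy of

$$
\frac Tm\,\nu\log\frac{1+\nu}{1-\nu}\le\frac{3T\nu^2}m\le\frac3{16}.
$$

By Pinsker's inequality, the total variation distance is below $1/3$. Under uniform $\omega$, every $\pi_k$ therefore chooses wrongly at $i$ with probability at least $1/3$. The average loss is at least $\nu/3\ge T^{-1/4}/17$, since $m\le2\sqrt T$. ∎

**Proof of Proposition 5.2.** Put $\lambda=\sqrt{K_0}$. Take $X_1=0$, $f=\hat f=0$, $\sigma=1$ and $G=a\in\{0,\lambda\}$. Primes denote derivatives in $x$. Define

$$
\varphi(t,x)=c_1\frac{(t+t_0)(1-t)}{1+e^{-\lambda x}},\qquad
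\ell(\cdot,\lambda)=-\mathcal L^\lambda\varphi,\qquad
\ell(\cdot,0)=-\mathcal L^0\varphi-\frac\lambda2\varphi' .
$$

Here $t_0\in(0,1)$ is chosen below, and $c_1>0$ makes $|\varphi|,|\ell|\le1$. For $t<1$ we have $0<\varphi'\le\lambda\varphi$ and $|(\log\varphi')'|\le\lambda$. Thus $\varrho=0$ at $\theta^\circ=1$.

*Greedy policy.* The score of action $\lambda$ minus that of action $0$ is

$$
-\frac\lambda{2H}\varphi'(t_h,x)+\theta\big\{\varphi(t_{h+1},x+\lambda/H)-\varphi(t_{h+1},x)\big\}.
$$

The expression in braces lies between $0$ and $\frac\lambda H\varphi'(t_h,x)\big(1+\frac1{Ht_0}\big)e^{\lambda^2/H}$. For fixed $\bar\theta<1/2$ and large $H$, the policy $\pi^-\equiv0$ is therefore played at every $\theta<\bar\theta$.

*Barrier.* Under $\pi^-$, the states are samples of a standard Brownian motion. By (13), the mean update with $w\equiv1$ converges, as $H\to\infty$, to

$$
g_\infty(\theta)=\int_0^1\mathbb E\Big[\varphi\Big((\theta-1)\mathcal L^0\varphi-\frac\lambda2\varphi'\Big)\Big]dt .
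$$

Itô's formula for $\varphi^2$ gives $-2\int_0^1\mathbb E[\varphi\,\mathcal L^0\varphi]\,dt=\varphi(0,0)^2+\int_0^1\mathbb E[\varphi'^2]\,dt$. Hence

$$
4g_\infty(\tfrac12)=\varphi(0,0)^2+\int_0^1\mathbb E[\varphi'(\varphi'-2\lambda\varphi)]\,dt\le\varphi(0,0)^2-\int_0^1\mathbb E[\varphi'^2]\,dt .
$$

Since $\varphi(0,0)=c_1t_0/2$, this is negative for small $t_0$. Choose $\bar\theta\in(0,1/2)$ with $g_\infty(\bar\theta)<0$. Lemma 4.1 then applies for all large $H$.

*Loss.* Telescoping (13) shows that the constant action $\lambda$ has return $\varphi(0,0)+o(1)$. The policy $\pi^-$ has return $\varphi(0,0)-\frac\lambda2\int_0^1\mathbb E\varphi'\,dt+o(1)$. Take $\delta=\frac\lambda4\int_0^1\mathbb E\varphi'\,dt$. ∎
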